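\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{defnt}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}

\title{Undecidable Decompositions of DP Problems\\ with Linear Dynamics and $\ell_1$ Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tsakiris and Tarraf introduced two ways of splitting a dynamic programming (DP) problem with linear dynamics along invariant subspaces of its state matrix $A$. When $A$ is invertible, a rank test decides whether the first decomposition exists, whatever the cost, horizon and discount factor. We show that invertibility cannot be relaxed by even one dimension. Over the reals, we construct one stable, controllable system in which $A$ has nullity one, and for which no algorithm can decide, given a rational cost $\|Cx\|_1$, whether the first decomposition exists at every finite horizon. The same is true of existence at any prescribed discount factor. As one row of $C$ varies, the sets of discount factors at which this decomposition exists are exactly the effectively closed subsets of $(0,1)$, and no other set occurs for any stable rational system with such a cost. For the second decomposition the threshold is one dimension higher: the rank test is exact up to nullity one, and both questions are undecidable at nullity two.
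\end{abstract}

\section{Introduction}
\label{Sec:Introduction}

The cost of dynamic programming (DP) grows quickly with the dimension of the state, so it is valuable to recognize problems that split into independent smaller ones. For dynamics $x_{t+1}=Ax_t+Bu_t$, the natural candidates for the pieces are the invariant subspaces of $A$.

Tsakiris and Tarraf \cite{TT} developed this idea for state costs that are additive across such subspaces. In their first decomposition each subproblem keeps the inputs that act on its subspace alone. In their second, each subproblem sees a projection of every input. They characterized both notions by conditions on the solution of the original problem. They also found a rank condition on $B$ that suffices for the first decomposition and is necessary for it when $A$ is invertible. For invertible $A$, existence is thus independent of the cost, the horizon and the discount factor. For singular $A$ the rank condition is no longer necessary, and one would like a verifiable criterion to replace it.

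We prove that over the reals there is none, already when $A$ has nullity one and the cost is a sum of absolute values of rational linear forms. Whether the first decomposition exists at all finite horizons is undecidable, and so is whether it exists at a prescribed discount factor. This happens on one fixed system, whose matrix $A$ is the direct sum of a nilpotent Jordan block and a nonzero scalar. We also determine completely how existence can depend on the discount factor: for stable rational systems with these costs, the possible sets of discount factors are precisely the effectively closed ones. For the second decomposition, the rank condition remains exact at nullity one, and undecidability begins at nullity two. All our examples are deterministic, unconstrained and convex, and each finite horizon instance is a linear program.

The closest undecidability results that we know of concern constrained systems. Fijalkow et al.\ \cite{FOPSW} proved that reachability is undecidable when the inputs range over a finite union of affine subspaces. L\"ofberg \cite{Lofberg} proved that global asymptotic stability of linear model predictive control is undecidable, even in fixed dimension, using inequality constraints to impose a piecewise affine closed loop. These results do not address the separability of value functions.

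Several of our ingredients are classical. Convex problems can be designed to have a prescribed optimal policy when the future has little weight \cite{BM}, and piecewise affine maps can be realized by parametric programs \cite{HGL}. Chaos occurs in dynamic linear programming \cite{NY} and has been conjectured in $\ell_1$ control \cite{Hill}. The encoding of polynomials by matrix products is standard \cite{SS}, the passage to stochastic matrices is due to Turakainen \cite{Turakainen}, and threshold problems for probabilistic automata are undecidable in fixed dimension \cite{BC}. The step we add is to represent such an automaton by a \emph{directional derivative} of a convex value function. The optimal trajectory follows the tent map and thereby selects a word. The marginal benefit of a single input shared by the two subspaces is then the discounted output of the automaton on that word.

Section \ref{Sec:Setup} recalls the two decompositions and poses the problem, and Section \ref{Sec:Family} describes the construction. The results are stated in Section \ref{Sec:MainResults}, proved in Section \ref{Sec:Derivation} and illustrated in Section \ref{Sec:Examples}. Section \ref{Sec:Future} lists some remaining questions.

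{\it Notation:}
$\Z_+$ is the set of nonnegative integers. $\mathcal{R}(\cdot)$ and $\mathcal{N}(\cdot)$ stand for range and null space, a prime for transposition, and $\one$ for the all-ones vector. The $j^{th}$ coordinate of a vector $h$ is $h^{(j)}$, and $\|\cdot\|$ is the $\ell_1$ norm. Lipschitz constants and operator norms refer to this norm. Inequalities and maxima of vectors are taken coordinatewise. For a real $\ell$ of either sign, $[0,\ell]$ is the segment with endpoints $0$ and $\ell$. We use the conventions $0^0=1$ and $\infty-t=\infty$.

\section{Problem Setup \& Statement}
\label{Sec:Setup}

\subsection{Setup}

We work in the setting of \cite{TT}. The system is
\begin{equation}
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\X,\quad u_t\in\mathcal{U},
\end{equation}
where $\X$ and $\mathcal{U}$ are finite dimensional and $B$ is injective. We are given a splitting $\X=\oplus_i\X_i$ into $A$-invariant subspaces, with projections $\rho_i$. The cost $g$ is nonnegative, vanishes only at $0$, and satisfies $g(x)=\sum_i g(\rho_i x)$. We write
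\[
J_{T,\alpha}(x)=\inf \Big\{\sum_{t=0}^{T}\alpha^t g(x_t)\ :\ x_0=x\Big\}.
\]
The problem \emph{at horizon $T$} has $1\le T<\infty$ and $\alpha=1$. The problem \emph{at discount factor $\alpha$} has $T=\infty$ and $\alpha\in(0,1)$. We omit the subscript $\alpha$ when it is fixed.

An \emph{$\ell_1$ problem} is one over $\R$ in which $A$, $B$ and the $\rho_i$ are rational matrices and $g(x)=\|Cx\|$ for a rational $C$ of full column rank. Optimal policies then exist, because the cost is lower semicontinuous on state trajectories and has compact sublevel sets in the product topology. The problem is \emph{stable} if $A$ has spectral radius less than one. In that case there is an integer $\kappa$ with
\begin{equation}
\label{Eq:kappa}
\sum_{t\ge0} g(A^tx)\le\kappa\, g(x),\qquad \forall x\in\X .
\end{equation}

\subsection{The Two Decompositions}

Let $\E_i=\{u: Bu\in\X_i\}$. The $i^{th}$ \emph{restricted subproblem} has state space $\X_i$ and inputs in $\E_i$. The $i^{th}$ \emph{projected subproblem} has state space $\X_i$, inputs in $\mathcal{U}$, and input map $\rho_iB$. Both use the cost $g$.

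\begin{defnt}[\cite{TT}]
The \emph{first decomposition} exists if, for every $x$, the optimal cost from $x$ is the sum of the optimal costs of the restricted subproblems from $\rho_ix$, and every sum of optimal policies of these subproblems is optimal.
\end{defnt}

Let $\bar J_{T,\alpha}$ be the optimal cost when the inputs are confined to $\oplus_i\E_i$. Under that restriction the components evolve independently and their costs add. Hence the first decomposition exists iff $J_{T,\alpha}=\bar J_{T,\alpha}$.

\begin{defnt}[\cite{TT}]
\label{Def:2}
The \emph{second decomposition} exists if, for every $x$, the optimal cost from $x$ is the sum of the optimal costs of the projected subproblems from $\rho_ix$, and for all optimal policies $\pi_i$ of these subproblems there is an optimal policy $\pi$ from $x$ with $B\pi_t=\sum_i\rho_iB\pi_{i,t}$ for all $t$.
\end{defnt}

\subsection{Problem Statement}

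By Theorems 1 and 2 of \cite{TT}, the condition
\begin{equation}
\label{Eq:Range}
\mathcal{R}(B)=\oplus_i\left[\mathcal{R}(B)\cap\X_i\right]
\end{equation}
guarantees the first decomposition, and is equivalent to it when $A$ is invertible. Define the \emph{discount set} of a problem as the set of $\alpha\in(0,1)$ at which the first decomposition exists. For invertible $A$ it is either empty or all of $(0,1)$.

{\bf How singular can $A$ be before (\ref{Eq:Range}) has no verifiable substitute, and which discount sets then occur?}

The answer involves a standard notion from computability.

\begin{defnt}
A set $D\subseteq(0,1)$ is \emph{effectively closed} if it is obtained from $(0,1)$ by removing a recursively enumerable family of open intervals with rational endpoints.
\end{defnt}

\section{A Family of DP Problems}
\label{Sec:Family}

\subsection{The Systems}

Fix $d\ge1$, and let
\[
m=2d+3,\qquad \lambda=\frac{1}{10m^2},\qquad a\in\{0,\lambda\}.
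\]
The system $\Sigma(d,a)$ has state $x=(z,h,w,\xi)\in\R\times\R^m\times\R^m\times\R$, input $(u,v)\in\R^m\times\R$, and dynamics
\begin{equation}
\label{Eq:System}
\begin{gathered}
z_{t+1}=v_t,\qquad w_{t+1}=h_t,\qquad \xi_{t+1}=a\xi_t+v_t,\\
h^{(1)}_{t+1}=z_t+u^{(1)}_t,\qquad h^{(j)}_{t+1}=w^{(j-1)}_t+u^{(j)}_t\quad(2\le j\le m).
\end{gathered}
\end{equation}
Let $\X_1=\{\xi=0\}$ and let $\X_2$ be the $\xi$-axis. In the order $z,h^{(1)},w^{(1)},\dots,h^{(m)},w^{(m)}$, the restriction of $A$ to $\X_1$ is a single nilpotent Jordan block. Thus $A$ is stable, with nullity one if $a=\lambda$ and nullity two if $a=0$. For $a=\lambda$ the splitting is the primary decomposition of $A$. The system is then also controllable, since the left eigenvectors of $A$ are the functionals $z$ and $\xi$, and neither annihilates $B$.

Through $u_t$ the controller chooses $h_{t+1}$ freely. We have $\E_1=\{v=0\}$ and $\E_2=\{0\}$, so (\ref{Eq:Range}) fails by one dimension. The first decomposition says that the shared input $v$ can be discarded without loss.

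\subsection{The Costs}

A cost is specified by rational data: doubly stochastic $d\times d$ matrices $M_+$ and $M_-$, a probability vector $b\in\R^d$, and a vector $c\in\R^d$ with $\|c\|_\infty\le2$. For a sequence of signs $\sigma\in\{+,-\}^{\Z_+}$, put
\begin{equation}
\label{Eq:F}
b_0=b,\qquad b_{t+1}=M_{\sigma_t}b_t,\qquad F_T(\alpha,\sigma)=\sum_{0\le t<T}(\alpha\lambda)^t\,c'b_t .
\end{equation}
This is the discounted output of a probabilistic automaton reading $\sigma$. Since $|c'b_t|\le 2$, it is continuous in $\sigma$ for the product topology.

We use auxiliary vectors $y=(e,s,p)\in\R\times\R\times\R^d$, and set $\hat b=(0,0,b)$. Split $h\in\R^m$ as $(h^{(1)},r_+,r_-,q_+,q_-)$, with $r_\pm\in\R$ and $q_\pm\in\R^d$. Define linear maps
\begin{align*}
Py&=(e,\ s,\ -s,\ p+s\one,\ p-s\one),\\
Lh&=\lambda\big(h^{(1)},\ \ h^{(1)}-2r_+-2r_-,\ \ M_+(q_+-r_+\one)+M_-(q_--r_-\one)\big).
\end{align*}
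Let $\ell_1,\dots,\ell_{d+3}$ be the linear forms $e-s$, $e+s$, $e+\one'p$, $-p^{(1)},\dots,-p^{(d)}$. Their sum is $3e$, and they are all nonnegative exactly on the cone
\[
\K=\{y:\ |s|\le e,\ p\le0,\ \|p\|\le e\}.
\]
Finally, let
\begin{align}
\Gamma(y,h)&=\|h\|+\|h-Py\|+\|h-e\one\|+|2e+c'p|,\nonumber\\
g_c(z,h,w,\xi)&=\Gamma(Lw-z\hat b,h)+\lambda\|w^{(1)}\one+w\|+\lambda\|w^{(1)}\one-w\|\nonumber\\
&\qquad+2m\sum_i\big(|z|+|z-\ell_i(Lw)|\big)+|\xi| .\label{Eq:Cost}
\end{align}
The function $g_c$ is a sum of absolute values of rational linear forms, vanishes only at $0$, and is additive across $\X_1\oplus\X_2$. Hence $(\Sigma(d,a),g_c)$ is a stable $\ell_1$ problem. The vector $c$ enters only one row of the matrix $C$.

\section{Main Results}
\label{Sec:MainResults}

Our first result translates the first decomposition into a property of the automaton.

\begin{lemma}
\label{Lemma:First}
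Consider the system $\Sigma(d,\lambda)$ with the cost $g_c$.
\begin{enumerate}[(a)]
\item The first decomposition exists at discount factor $\alpha$ iff $F_\infty(\alpha,\sigma)\le0$ for all $\sigma$.
\item It exists at horizon $T$ if $F_t(1,\sigma)\le0$ for all $\sigma$ and all $1\le t\le T$. It fails at horizon $T$ if $F_T(1,\sigma)>0$ for some $\sigma$.
\end{enumerate}
\end{lemma}

From it we obtain all the discount sets of stable $\ell_1$ problems, on a single system.

\begin{thm}
\label{Thm:Discount}
There exist $d$, $M_\pm$ and $b$ such that the following are equivalent for every $D\subseteq(0,1)$:
\begin{enumerate}[(a)]
\item $D$ is effectively closed.
\item $D$ is the discount set of $(\Sigma(d,\lambda),g_c)$ for some rational $c$ with $\|c\|_\infty\le1$.
\item $D$ is the discount set of some stable $\ell_1$ problem.
\end{enumerate}
\end{thm}

\begin{cor}
\label{Cor:Single}
On this system there is one cost $g_c$ for which it is undecidable, given an integer $j\ge2$, whether the first decomposition exists at $\alpha=1/j$. There is another whose discount set has measure at least $1/2$ and contains no computable number.
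\end{cor}

The same system, for which $\dim\mathcal{N}(A)=1$, rules out any algorithmic extension of \cite[Theorem 2]{TT} to all matrices of nullity one.

\begin{thm}
\label{Thm:Halting}
Fix $d$, $M_\pm$ and $b$ as in the proof of Theorem \ref{Thm:Discount}. From a Turing machine one can compute a rational $c$ such that the first decomposition of $(\Sigma(d,\lambda),g_c)$ exists
\begin{enumerate}[(a)]
\item at every horizon and every discount factor, if the machine does not halt;
\item at only finitely many horizons and at no discount factor, if it halts.
\end{enumerate}
Thus, given $c$, existence at all horizons is undecidable, and so is existence at any fixed discount factor. The first horizon of failure, when there is one, is not bounded by any computable function of $c$.
\end{thm}

The second decomposition constrains every optimal policy of the subproblems, and is accordingly governed by strict inequalities.

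\begin{lemma}
\label{Lemma:Second}
Let $\|c\|_\infty\le1$ and define $F_T$ from $c$ by (\ref{Eq:F}). Consider the system $\Sigma(d,0)$ with the cost $g_{c+\one}$.
\begin{enumerate}[(a)]
\item If $F_T(\alpha,\sigma)>0$ for some $\sigma$, the second decomposition fails at the corresponding horizon or discount factor.
\item It exists at every horizon if $F_T(1,\sigma)<0$ for all $\sigma$ and all finite $T\ge1$.
\item It exists at discount factor $\alpha$ if $F_\infty(\alpha,\sigma)<0$ for all $\sigma$ with infinitely many plus signs.
\end{enumerate}
\end{lemma}

This locates its threshold one dimension higher.

\begin{thm}
\label{Thm:Second}
\leavevmode
\begin{enumerate}[(a)]
\item Suppose $\dim\mathcal{N}(A)\le1$. Over any field, for any cost as in Section \ref{Sec:Setup}, and at any horizon or discount factor, the second decomposition exists iff (\ref{Eq:Range}) holds.
\item There is one real system with $\dim\mathcal{N}(A)=2$ for which it is undecidable, given a rational $\ell_1$ cost, whether the second decomposition exists at all horizons. Existence at any fixed discount factor is undecidable for the same system.
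\end{enumerate}
\end{thm}

\section{Derivation of Results}
\label{Sec:Derivation}

We first solve the problem in which $v$ is never used. Since $|z|+|z-\ell|=|\ell|+2\dist(z,[0,\ell])$, the cost (\ref{Eq:Cost}) equals
\begin{equation}
\label{Eq:Split}
g_c(z,h,w,\xi)=\Gamma(Lw-z\hat b,h)+H(w)+\Omega(Lw,z)+|\xi|,
\end{equation}
where
\begin{align*}
H(w)&=\lambda\|w^{(1)}\one+w\|+\lambda\|w^{(1)}\one-w\|+2m\sum_i|\ell_i(Lw)|,\\
\Omega(y,z)&=4m\sum_i\dist\big(z,[0,\ell_i(y)]\big).
\end{align*}
Note that $\Omega(y,0)=0$. For $1\le T\le\infty$, define
\begin{equation}
\label{Eq:V}
V_T(y)=\inf_{(h_t)}\Big\{\sum_{0\le t<T}\alpha^t\,\Gamma(y_t,h_t)+\sum_{1\le t<T}\alpha^tH(h_{t-1})\ :\ y_0=y,\ y_{t+1}=Lh_t\Big\}.
\end{equation}
Let $\varphi(y)\in\R^m$ be the coordinatewise median of $0$, $Py$ and $e\one$. For $y\in\K$, write $\bar p=\max(p,-|s|\one)$.

\begin{prop}
\label{Prop:Step}
Let $y\in\K$, and let $\sigma\in\{+,-\}$ satisfy $\sigma s=|s|$. Then
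\begin{align}
L\varphi(y)&=\lambda\big(e,\ e-2|s|,\ M_\sigma\bar p\big)\in\K,\label{Eq:Loop}\\
\Gamma(y,\varphi(y))&=(m+2)e+(d+1)|s|+\one'\bar p+(c-2\cdot\one)'p,\label{Eq:Stage}\\
H(\varphi(y))&=8m\lambda e.\label{Eq:H}
\end{align}
\end{prop}

\begin{proof}
On $\K$ we have $e\ge0$ and $Py\le e\one$, so $\varphi(y)=\max(0,Py)$. Its components are
\[
h^{(1)}=e,\qquad r_\sigma=|s|,\qquad q_\sigma=\bar p+|s|\one,\qquad r_{-\sigma}=0,\qquad q_{-\sigma}=0 .
\]
This gives the formula in (\ref{Eq:Loop}). The image lies in $\K$ because $\big|e-2|s|\big|\le e$, $M_\sigma\bar p\le0$, and $\|M_\sigma\bar p\|=\|\bar p\|\le\|p\|\le e$.

The first three terms of $\Gamma(y,\varphi(y))$ add up to $me+\one'\varphi(y)-\one'Py$. Here $\one'\varphi(y)=e+(d+1)|s|+\one'\bar p$ and $\one'Py=e+2\cdot\one'p$. The fourth term equals $2e+c'p$, since $|c'p|\le2\|p\|\le2e$. This proves (\ref{Eq:Stage}).

Since $0\le\varphi(y)\le e\one$, the first two terms of $H(\varphi(y))$ add up to $2m\lambda e$. By (\ref{Eq:Loop}) the third equals $2m\cdot3\lambda e$.
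\end{proof}

\begin{prop}
\label{Prop:Greedy}
The function $V_T$ is even and $3m$-Lipschitz. For $y\in\K$, the infimum in (\ref{Eq:V}) is attained by $h_t=\varphi(y_t)$.
\end{prop}

\begin{proof}
Evenness follows from that of $\Gamma$ and $H$. The choice $h_t\equiv0$ shows that $V_T$ is finite and that $V_T(0)=0$. Inspecting columns gives $\|P\|\le m$, $\|L\|\le\lambda m$ and $\sum_i|\ell_i(y)|\le3\|y\|$. For each $h$, the function $\Gamma(\cdot,h)$ therefore has Lipschitz constant at most $m+m+2\le3m$. The argument $y$ enters (\ref{Eq:V}) only through $\Gamma(y,h_0)$, so $V_T$ is $3m$-Lipschitz.

A sum of three functions $|\cdot-a_k|$ on $\R$ has slope at most $-1$ to the left of the median of the $a_k$, and at least $1$ to its right. Hence
\begin{equation}
\label{Eq:Sharp}
\Gamma(y,h)\ge\Gamma(y,\varphi(y))+\|h-\varphi(y)\| .
\end{equation}
This settles the case $T=1$. For $T\ge2$,
\[
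V_T(y)=\inf_h\big\{\Gamma(y,h)+\alpha\left[H(h)+V_{T-1}(Lh)\right]\big\}.
\]
The bracket has Lipschitz constant at most $\lambda\big(2(m+1)+6m^2+3m^2\big)\le10m^2\lambda=1$. By (\ref{Eq:Sharp}), $h=\varphi(y)$ is a minimizer. Iterating proves the claim for finite $T$. For $T=\infty$, the remainder $\alpha^tV_\infty(y_t)$ tends to zero, because (\ref{Eq:Loop}) gives $\|y_t\|\le3\lambda^te$.
\end{proof}

Suppose $y\in\K$ and $e>0$. Along this optimal trajectory $e_t=\lambda^te$, and $\theta_t=s_t/e_t$ follows the tent map
\[
\theta_{t+1}=1-2|\theta_t| .
\]
We call $\sigma$ an \emph{itinerary} of $y$ if $\sigma_t\theta_t=|\theta_t|$ for all $t$.

Next we measure the benefit of using $v$ once. Define
\[
G_T(y,v)=V_T(y)-V_T(y-v\hat b)-\Omega(y,v),\qquad S_T=\sum_{0\le t<T}(\alpha\lambda)^t\le2 .
\]
We have $G_T(y,0)=0$ and $G_T(-y,-v)=G_T(y,v)$. The following proposition is the heart of the construction.

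\begin{prop}
\label{Prop:Gain}
Let $I(y)=\bigcap_i[0,\ell_i(y)]$.
\begin{enumerate}[(a)]
\item If $v_0$ is the point of $I(y)$ nearest to $v$, then $G_T(y,v)\le G_T(y,v_0)-m|v-v_0|$.
\item If $0<v\in I(y)$, then $y\in\K$ and $|s|<e$, and every itinerary $\sigma$ of $y$ satisfies
\begin{equation}
\label{Eq:Gain}
G_T(y,v)\le v\,\big(F_T(\alpha,\sigma)-S_T\big).
\end{equation}
The inequality is strict if $\theta_t=0$ for some $t<T$.
\item If $\sigma$ has finitely many minus signs, there exist $y\in\mathcal{R}(L)$ and $v>0$ for which (\ref{Eq:Gain}) is an equality.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The segments $[0,\ell_i(y)]$ all contain $0$, so $|v-v_0|$ is the largest distance from $v$ to one of them. Thus $\Omega(y,v)\ge4m|v-v_0|$, while $\Omega(y,v_0)=0$. The claim follows because $V_T$ is $3m$-Lipschitz and $\|\hat b\|=1$.

(b) We have $\ell_i(y)\ge v>0$ for all $i$. Hence $|s|<e$, and both $y$ and $y-v\hat b$ lie in $\K$. By (\ref{Eq:Loop}), the optimal trajectories from these two points have the same $e_t$ and $s_t$. Let $\Delta_t$ be the value of $p_t$ on the first trajectory minus its value on the second, and let $\bar\Delta_t$ be the corresponding difference for $\bar p_t$. The map $\max(\cdot,-|s_t|)$ is nondecreasing and $1$-Lipschitz, and the matrices $M_\pm$ are nonnegative. By induction,
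\begin{equation}
\label{Eq:Delta}
\Delta_0=vb,\qquad \Delta_{t+1}=\lambda M_{\sigma_t}\bar\Delta_t,\qquad 0\le\bar\Delta_t\le\Delta_t\le v\lambda^tb_t .
\end{equation}
Since $\Omega(y,v)=0$, we can write
\begin{align*}
G_T(y,v)&=\sum_{t<T}\alpha^t\big[\one'\bar\Delta_t+(c-2\cdot\one)'\Delta_t\big]\\
&=v\,(c-2\cdot\one)'b+\sum_{t<T}\alpha^t\,\omega_t'\bar\Delta_t ,
\end{align*}
where the first equality uses Proposition \ref{Prop:Greedy}, (\ref{Eq:Stage}) and (\ref{Eq:H}), and the second uses (\ref{Eq:Delta}) with
\[
\omega_t=\one+\alpha\lambda M_{\sigma_t}'(c-2\cdot\one)\quad\text{if }t+1<T,\qquad \omega_t=\one\quad\text{if }t+1=T.
\]
Every entry of $\omega_t$ is at least $1-4\lambda>0$. Replacing each $\bar\Delta_t$ by its upper bound $v\lambda^tb_t$ therefore yields
\[
G_T(y,v)\le v\sum_{t<T}(\alpha\lambda)^t\,(1+c'b_t-2)=v\,\big(F_T(\alpha,\sigma)-S_T\big),
\]
with equality iff $\bar\Delta_t=v\lambda^tb_t$ for all $t<T$. If $\theta_t=0$, then $\bar p_t=0$ on both trajectories, so $\bar\Delta_t=0$ and the inequality is strict.

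(c) Suppose $\sigma_t=+$ for $t\ge t_0$. For these $t$ put $\theta_t=1/3$, which is a fixed point of the tent map. For $t<t_0$ put $\theta_t=\sigma_t(1-\theta_{t+1})/2$. This is an orbit with signs $\sigma$. It takes finitely many values, all with $0<|\theta_t|<1$. Choose $v>0$ with
\[
v\le1-|\theta_0|,\qquad (d+1)v\le\min_t|\theta_t|,
\]
and let $y=(1,\theta_0,-v\one)$. Then $v\in I(y)$. On both trajectories in (b) we have $\|p_t\|\le\lambda^t(d+1)v\le|s_t|$, so $\bar p_t=p_t$. Consequently $\bar\Delta_t=v\lambda^tb_t$ for all $t$, and equality holds. Finally, since $M_+\one=\one$, we have $y=Lh$ for
\[
h^{(1)}=\frac1\lambda,\qquad r_+=\frac{1-\theta_0}{2\lambda},\qquad q_+=\Big(r_+-\frac v\lambda\Big)\one,\qquad r_-=0,\qquad q_-=0. \qedhere
\]
\end{proof}

To pass from one use of $v$ to arbitrary policies, let $\Psi_T(x,v)$ be the least cost from $x=(z,h,w,\xi)$ when the shared input is $v$ at time $0$ and zero afterwards. By (\ref{Eq:System}), (\ref{Eq:Split}) and (\ref{Eq:V}),
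\begin{equation}
\label{Eq:Psi}
\Psi_T(x,v)=g(x)+\alpha\Big[H(h)+V_T(Lh-v\hat b)+\Omega(Lh,v)+|a\xi+v|\sum_{t<T}(\alpha a)^t\Big].
\end{equation}
In particular $\bar J_T(x)=\Psi_T(x,0)$. Along any trajectory of finite cost, with $\bar J_0=g$,
\begin{align}
\sum_{t=0}^T\alpha^tg(x_t)-\bar J_T(x_0)
&=\sum_{t<T}\alpha^t\big[g(x_t)+\alpha\bar J_{T-t-1}(x_{t+1})-\bar J_{T-t}(x_t)\big]\nonumber\\
&\ge\sum_{t<T}\alpha^t\big[\Psi_{T-t}(x_t,v_t)-\Psi_{T-t}(x_t,0)\big].\label{Eq:Telescope}
\end{align}
The first sum on the right telescopes. For $T=\infty$ its boundary term vanishes, because $\alpha^t\bar J_\infty(x_t)\le\kappa\alpha^tg(x_t)\to0$ by (\ref{Eq:kappa}). The inequality holds term by term, by the definition of $\Psi$.

The two lemmas now follow.

\begin{proof}[Proof of Lemma \ref{Lemma:First}]
With $a=\lambda$ and $y=Lh$, equation (\ref{Eq:Psi}) gives
\begin{equation}
\label{Eq:Compare}
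\Psi_T(x,0)-\Psi_T(x,v)\le\alpha\big[G_T(y,v)+S_T|v|\big],
\end{equation}
with equality when $\lambda\xi=-v$.

Suppose $F_T(\alpha,\sigma)\le0$ for all $\sigma$. By Proposition \ref{Prop:Gain}(a) and $S_T\le m$, the bracket in (\ref{Eq:Compare}) does not decrease when $v$ is replaced by $v_0\in I(y)$. It is zero if $v_0=0$. Otherwise we may assume $v_0>0$, by changing the signs of $y$ and $v_0$, and then it is at most $v_0F_T(\alpha,\sigma)\le0$ by (\ref{Eq:Gain}). Thus $\Psi_T(x,v)\ge\Psi_T(x,0)$ for all $x$ and $v$. Applying this to each term of (\ref{Eq:Telescope}) proves both existence statements.

Suppose instead that $F_T(\alpha,\sigma)>0$ for some $\sigma$. By continuity we may assume that $\sigma$ has finitely many minus signs. Take $y=Lh$ and $v$ from Proposition \ref{Prop:Gain}(c), and let $x=(0,h,0,-v/\lambda)$. Then $\bar J_T(x)-\Psi_T(x,v)=\alpha vF_T(\alpha,\sigma)>0$, so $J_T(x)<\bar J_T(x)$.
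\end{proof}

\begin{proof}[Proof of Lemma \ref{Lemma:Second}]
For the cost $g_{c+\one}$, the right side of (\ref{Eq:Gain}) is $vF_T(\alpha,\sigma)$ with $F_T$ defined from $c$, because $\one'b_t=1$. The second projected subproblem is $\xi_{t+1}=v_t$. Its optimal cost is $|\xi_0|$, and its optimal policies are those with $v\equiv0$. The first projected subproblem is obtained by deleting $\xi$. Equations (\ref{Eq:Psi}) and (\ref{Eq:Telescope}) hold for it once the costs of $\xi$ are deleted, and then
\begin{equation}
\label{Eq:Compare2}
\Psi_T(x,0)-\Psi_T(x,v)=\alpha\,G_T(Lh,v).
\end{equation}

(a) By continuity, Proposition \ref{Prop:Gain}(c) and (\ref{Eq:Compare2}), there is an $x\in\X_1$ from which no policy with $v\equiv0$ is optimal for the first projected subproblem. Take an optimal policy of the full problem from $x$. If it has $v\equiv0$, its cost in $\X_1$ exceeds the first projected optimum. Otherwise its cost in $\X_2$ exceeds the second projected optimum, which is zero. Neither cost can fall below the corresponding optimum, so the optimal costs do not add up.

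(b), (c) We claim that $G_T(y,v)<0$ whenever $v\ne0$, for all finite $T$ in case (b) and for $T=\infty$ in case (c). By Proposition \ref{Prop:Gain}(a) and symmetry, it suffices to treat $0<v\in I(y)$. In case (b) the claim is immediate from (\ref{Eq:Gain}).

In case (c), continuity gives $F_\infty(\alpha,\sigma)\le0$ for all $\sigma$. If some $\theta_t$ vanishes, the claim follows from the strict form of (\ref{Eq:Gain}). If none does, then $|\theta_0|<1$ implies $|\theta_t|<1$ for all $t$. As long as $\theta_t<0$, the positive number $1+\theta_t$ doubles at each step. The itinerary therefore has infinitely many plus signs, and the claim follows from the hypothesis.

By the claim, (\ref{Eq:Compare2}) and (\ref{Eq:Telescope}), every optimal policy $\pi_1$ of the first projected subproblem has $v\equiv0$. Applied to the full system, $\pi_1$ attains both projected optima. Their sum is a lower bound on the full cost, so $\pi_1$ is optimal and the optimal costs add up. For every optimal $\pi_2$ we have $\rho_2B\pi_{2,t}=0$, and hence $B\pi_{1,t}=\rho_1B\pi_{1,t}+\rho_2B\pi_{2,t}$.
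\end{proof}

It remains to program the automaton, for which we adapt the constructions of \cite{SS,Turakainen}. Fix $\nu\ge1$. We say that $\sigma$ \emph{encodes} $k=(k_1,\dots,k_\nu)\in\Z_+^\nu$ if it begins with $k_1$ minus signs and a plus sign, then $k_2$ minus signs and a plus sign, and so on up to $k_\nu$. This prefix has length
\[
\tau(k)=\nu+k_1+\dots+k_\nu .
\]
Every $\sigma$ with at least $\nu$ plus signs encodes exactly one $k$.

\begin{prop}
\label{Prop:Encode}
Fix $\nu$ and a bound on degrees. There exist $d$, $M_\pm$, $b$ and a rational $\beta\in(0,1)$ with the following property. Let $Q(\alpha,k)=Q_0(k)+\alpha Q_1(k)+\alpha^2Q_2(k)$, where the $Q_l$ are integer polynomials within the degree bound. Then one can compute rational $c$ and $\eta>0$, with $\|c\|_\infty\le1$, such that
\begin{equation}
\label{Eq:Encode}
F_T(\alpha,\sigma)=\eta\,(\alpha\beta)^{\tau(k)}\sum_{\substack{0\le l\le2\\ \tau(k)+l<T}}\alpha^lQ_l(k)
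\end{equation}
if $\sigma$ encodes $k$, and $F_T(\alpha,\sigma)=0$ if $\sigma$ encodes nothing. One can also compute a rational $c^\circ$ with $\|c^\circ\|_\infty\le1$ such that replacing $c$ by $c^\circ$ lowers $F_T(1,\sigma)$ by exactly $\eta\beta^T$, for all $\sigma$ and all finite $T\ge1$.
\end{prop}

\begin{proof}
Consider a machine that reads $\sigma$, with a phase $j\ge1$ and counters $k$. It starts at $j=1$, $k=0$. In a phase $j\le\nu$, a minus sign increments $k_j$ and a plus sign increments $j$. In later phases either sign increments $j$. If $\sigma$ encodes $k$, the machine is in phase $\nu+1+l$ exactly at time $\tau(k)+l$, with counters $k$. Otherwise it never reaches phase $\nu+1$.

Represent the configuration at time $t$ by a vector $\chi_t$ made of $\nu+3$ blocks and two further coordinates. In a phase $j\le\nu+3$, block $j$ lists all monomials in $k$ within the degree bound, and the other blocks vanish. In later phases all blocks vanish. The two further coordinates are the constant $1$ and the indicator of $t=0$. By the binomial theorem, $\chi_{t+1}=N_{\sigma_t}\chi_t$ for fixed integer matrices $N_\pm$.

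Let $d$ be twice the length of $\chi_t$, and put
\[
M_\pm=\frac1d\one\one'+\frac\mu2\begin{bmatrix}N_\pm&-N_\pm\\-N_\pm&N_\pm\end{bmatrix},\qquad
b=\frac1d\one+\frac\mu2\begin{bmatrix}\chi_0\\-\chi_0\end{bmatrix},
\]
where $\mu\in(0,1)$ is a rational small enough to make all entries nonnegative. The matrices $M_\pm$ are doubly stochastic, $b$ is a probability vector, and by induction $b_t=\frac1d\one+\frac12\mu^{t+1}(\chi_t,-\chi_t)$. Set $\beta=\lambda\mu$. For any vector $\gamma$, the choice $c=(\eta/\mu)(\gamma,-\gamma)$ gives
\[
F_T(\alpha,\sigma)=\eta\sum_{t<T}(\alpha\beta)^t\,\gamma'\chi_t .
\]
Choose $\gamma$ so that $\gamma'\chi_t=\beta^{-l}Q_l(k)$ in phase $\nu+1+l$, for $l=0,1,2$, and $\gamma'\chi_t=0$ otherwise. This gives (\ref{Eq:Encode}).

For $c^\circ$, use the two further coordinates to add $1-\beta$ to $\gamma'\chi_t$ at every time, and to subtract $1$ at time $0$. At $\alpha=1$ the sum changes by $(1-\beta^T)-1=-\beta^T$. A sufficiently small $\eta$ ensures both norm bounds.
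\end{proof}

The last ingredient limits the discount sets that can occur.

\begin{prop}
\label{Prop:Closed}
The discount set of a stable $\ell_1$ problem is effectively closed.
\end{prop}

\begin{proof}
Take $\kappa$ from (\ref{Eq:kappa}). For finite $T$, let $\hat J_{T,\alpha}(x)$ be the minimum of $\sum_{t<T}\alpha^tg(x_t)+\kappa\alpha^Tg(x_T)$ over all trajectories from $x$. Continuing with zero inputs shows that $J_{\infty,\alpha}\le\hat J_{T,\alpha}$. Truncating an optimal infinite trajectory shows that $\hat J_{T,\alpha}(x)\to J_{\infty,\alpha}(x)$ as $T\to\infty$.

On a trajectory attaining $\bar J_{T,\alpha}(x)$, some $t\le T$ has $\alpha^tg(x_t)\le\bar J_{T,\alpha}(x)/(T+1)$. Switching to zero inputs at that time gives
\[
\bar J_{T,\alpha}\le\bar J_{\infty,\alpha}\le\Big(1+\frac{\kappa}{T+1}\Big)\bar J_{T,\alpha}.
\]

Both $\hat J_{T,\alpha}$ and $\bar J_{T,\alpha}$ are finite and convex in $x$, hence continuous. They are nondecreasing in $\alpha$. They are also continuous in $\alpha$, since passing from $\alpha_1$ to $\alpha_2>\alpha_1$ multiplies them by at most $(\alpha_2/\alpha_1)^T$. It follows that $J_{\infty,\alpha}\ne\bar J_{\infty,\alpha}$ iff there exist a finite $T$, a rational $x$, and rationals $0<\alpha_1<\alpha<\alpha_2<1$ with
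\[
\hat J_{T,\alpha_2}(x)<\bar J_{T,\alpha_1}(x).
\]
Both sides are values of rational linear programs, so the intervals $(\alpha_1,\alpha_2)$ that admit such $T$ and $x$ can be enumerated.
\end{proof}

We turn to the theorems. We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Matiyasevich}: for every recursively enumerable set $W$ of tuples of nonnegative integers, there is an integer polynomial $U$ such that $n\in W$ iff $U(n,k)=0$ for some tuple $k$ of nonnegative integers.

\begin{proof}[Proof of Theorem \ref{Thm:Discount}]
Let $W_0,W_1,\dots$ be a standard enumeration of the recursively enumerable subsets of $\Z_+^2$. The set $\{(n,i,j):(i,j)\in W_n\}$ is recursively enumerable. Hence there is a single integer polynomial $U$ such that $(i,j)\in W_n$ iff $U(n,i,j,k)=0$ for some $k\in\Z_+^{\nu-2}$. Put
\begin{equation}
\label{Eq:Qn}
Q^{[n]}(\alpha,i,j,k)=1-(j\alpha-i)^2-2(1+ij)\,U(n,i,j,k)^2 .
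\end{equation}
Its degree in the $\nu$ variables $(i,j,k)$ is bounded independently of $n$. Proposition \ref{Prop:Encode} supplies fixed $d$, $M_\pm$, $b$, and vectors $c_n$ and $c_n^\circ$ computable from $n$.

If $U\ne0$, then $Q^{[n]}\le-1$. If $U=0$, then $Q^{[n]}>0$ iff $|j\alpha-i|<1$. By Lemma \ref{Lemma:First}(a) and (\ref{Eq:Encode}), the discount set of $(\Sigma(d,\lambda),g_{c_n})$ is
\[
D_n=(0,1)\setminus\bigcup_{(i,j)\in W_n}\{\alpha:|j\alpha-i|<1\}.
\]

Let $D$ be effectively closed. Consider the pairs $(i,j)$, with $j\ge1$, for which $\big(\frac{i-1}{j},\frac{i+1}{j}\big)$ is contained in one of the intervals removed to form $D$. They form a recursively enumerable set $W_n$. Every $\alpha\in(0,1)\setminus D$ lies in such an interval, with $j$ large and $i=\lfloor j\alpha\rfloor$. Thus $D=D_n$, which proves $(a)\Rightarrow(b)$. The implication $(b)\Rightarrow(c)$ holds by construction, and $(c)\Rightarrow(a)$ is Proposition \ref{Prop:Closed}.
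\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:Single}]
It suffices to exhibit effectively closed sets with the stated properties. For the first, remove $\big(\frac{2}{2j+1},\frac{2}{2j-1}\big)$ whenever the $j^{th}$ Turing machine halts, $j\ge2$. The second is classical \cite{KL}. For each $n\ge0$, run the $n^{th}$ program with requested accuracy $2^{-n-4}$. If it returns a rational number, remove the open interval of radius $2^{-n-3}$ around it. Every computable number is removed, and the total length removed is at most $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Halting}]
From the machine, compute an index $n$ such that $W_n=\{(0,0)\}$ if it halts and $W_n=\emptyset$ otherwise. Take $c=c_n$. The coefficients of (\ref{Eq:Qn}) are
\[
Q_0=1-i^2-2(1+ij)U^2,\qquad Q_1=2ij,\qquad Q_2=-j^2 .
\]
If the machine does not halt, then $U^2\ge1$ everywhere. For $\alpha\in(0,1]$, each of $Q_0$, $Q_0+\alpha Q_1$ and $Q_0+\alpha Q_1+\alpha^2Q_2$ is then at most $-1$. By (\ref{Eq:Encode}), $F_T(\alpha,\sigma)\le0$ for all $T$, $\alpha$ and $\sigma$.

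If it halts, choose $k$ with $U(n,0,0,k)=0$, so that $Q_0=1$ and $Q_1=Q_2=0$. Let $\sigma$ encode $(0,0,k)$, with prefix length $\tau$. Then $F_T(\alpha,\sigma)=\eta(\alpha\beta)^\tau>0$ for all $T>\tau$, including $T=\infty$. Lemma \ref{Lemma:First} now gives (a) and (b).

For a given $c$ and finite $T$, the identity $J_T=\bar J_T$ is a first-order sentence over the reals with rational coefficients, and is therefore decidable \cite{Tarski}. A computable bound on the first horizon of failure would thus decide the halting problem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Second}]
(a) Condition (\ref{Eq:Range}) says that $\rho_i\mathcal{R}(B)\subseteq\mathcal{R}(B)$ for all $i$. If it holds, the trajectories of the full system are exactly the sums of trajectories of the projected systems, and the second decomposition follows.

Conversely, suppose the second decomposition exists. Let $A$ be invertible on $\X_i$, take $u\in\mathcal{U}$, and choose $x\in\X_i$ with $Ax=-\rho_iBu$. The policy $(u,0,0,\dots)$ drives the $i^{th}$ projected subproblem to zero in one step, so it is optimal. The other subproblems start at zero, where the zero policy is optimal. Definition \ref{Def:2} gives $\rho_iBu=B\pi_0\in\mathcal{R}(B)$. Since $\dim\mathcal{N}(A)\le1$, this argument covers all indices except at most one. The remaining inclusion follows because $\sum_i\rho_i$ is the identity.

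(b) Use $\Sigma(d,0)$ with the data and the index $n$ of the preceding proof. At a fixed discount factor take the cost $g_{c_n+\one}$. If the machine does not halt, every $\sigma$ with infinitely many plus signs encodes a tuple at which $Q^{[n]}\le-1$, so Lemma \ref{Lemma:Second}(c) applies. If it halts, Lemma \ref{Lemma:Second}(a) applies.

For finite horizons take the cost $g_{c_n^\circ+\one}$, and define $F_T$ from $c_n^\circ$. If the machine does not halt, then $F_T(1,\sigma)\le-\eta\beta^T<0$ for all $T\ge 1$ and $\sigma$, so Lemma \ref{Lemma:Second}(b) applies. If it halts, then for $T>\tau$ some $\sigma$ has $F_T(1,\sigma)=\eta(\beta^\tau-\beta^T)>0$, so Lemma \ref{Lemma:Second}(a) applies.
\end{proof}

\section{Illustrative Examples}
\label{Sec:Examples}

Explicit polynomials already give behavior that invertible dynamics exclude. In the first example, the decomposition appears and disappears infinitely often as $\alpha$ varies.

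\begin{example}
Apply Proposition \ref{Prop:Encode} with $\nu=1$ to
\[
Q(\alpha,k)=\big((k+2)\alpha-1\big)\big(1-(k+1)\alpha\big).
\]
This is positive exactly when $\frac1{k+2}<\alpha<\frac1{k+1}$. By Lemma \ref{Lemma:First}, the first decomposition of $(\Sigma(d,\lambda),g_c)$ exists at $\alpha$ iff $1/\alpha$ is an integer. Here $d=28$, so the system has $120$ state variables and $60$ inputs. By Theorem \ref{Thm:Second}(a), its second decomposition never exists.
\end{example}

In the second example, the decomposition persists for a long time before it fails.

\begin{example}
Take $\nu=2$ and
\[
Q=1-2\big(k_1^2-61(k_2+1)^2-1\big)^2 .
\]
Then $Q=1$ at the nontrivial solutions of this Pell equation, and $Q\le-1$ elsewhere. The fundamental solution is $k_1=1766319049$, $k_2+1=226153980$, for which $\tau(k)=1992473030$. By Lemma \ref{Lemma:First} and (\ref{Eq:Encode}), the first decomposition exists at horizon $T$ iff $T\le1992473030$. It exists at no discount factor.
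\end{example}

\section{Future Work}
\label{Sec:Future}

We have not tried to minimize the dimension or the number of inputs, and it would be interesting to know how small they can be. The construction relies on the kinks of the $\ell_1$ norm, so it does not settle the case of smooth, strictly convex costs. It also needs an infinite state space. Over a finite field there are finitely many stationary policies, each with a cost that is rational in $\alpha$, so every discount set is a finite union of points and intervals. There the natural questions concern computational complexity.

\end{document}
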